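# Limits of the δMSM for Bounding the Shape of Smooth Dose Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infinitesimal marginal sensitivity model (δMSM) uses a factor $\Gamma$ to limit how quickly one potential outcome can tilt the propensity of a continuous treatment. It could be strengthened by conditioning on $k$ potential outcomes, or by bounding $m$ derivatives of the tilt. We determine, up to constant factors, how much these changes can achieve. Suppose that outcomes in $[0,1]$ have a smooth positive conditional density, and that individual response curves have $s\ge r:=\min\{k-1,m\}$ bounded derivatives, with room in the bound for an unconfounded explanation. For $1<\Gamma\le e$, the possible biases are then, up to constants, exactly the functions with $r$ derivatives of size $\log\Gamma$ and $s$ derivatives of size one. If the model is anchored at zero treatment, the same holds among biases that vanish near zero. Hence the δMSM identifies a slope only to order $(\log\Gamma)^{1-1/s}$, however many derivatives of the tilt are bounded, whereas conditioning on two outcomes gives order $\log\Gamma$. In the same setting we find the minimax error after adding a randomized trial. Separately, for the unanchored δMSM with a curvature bound on counterfactual means, we obtain the exact leading constant of the slope interval as $\Gamma\downarrow1$.

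## 1 INTRODUCTION

A dose-response curve is usually read for its shape. An investigator wants to know whether a little more treatment helps, where the benefit peaks, and whether the curve bends like a J. Hidden confounding can alter all of these features. A narrow band around the curve is only partly reassuring, because curves of very different shapes fit inside it.

Marmarelis et al. [2022] introduced the δMSM to produce such bands, and their work suggests two ways to improve them. Their Taylor approximation draws on higher derivatives of the complete propensity. They also propose, as future work, complete propensities of higher order, which condition on several potential outcomes. We show that for smooth responses each improvement is capped by the other.

A simple picture explains why. Let two hidden subgroups have response curves that differ by $g(t)$, and let their relative share vary with the assigned treatment as $h(\tau)$. The observed regression is then biased by a multiple of $g(t)h(t)$. A sensitivity model must tolerate this bias if $h$ is small. It must also tolerate it if $g$ is too small for a few potential outcomes to reveal the subgroup. The first option requires $m$ small derivatives of $h$, and the second requires $k-1$ small derivatives of $g$. The confounder can take whichever option is cheaper.

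### 1.1 RELATED WORKS.

The marginal sensitivity model for binary treatments is due to Tan [2006], with sharp bounds by Dorn and Guo [2023]. Masten et al. [2025] compare binary models that condition on one potential outcome with those that condition on both. For continuous treatments, Jesson et al. [2022], Frauen et al. [2023], and Dalal and Tchetgen Tchetgen [2025] bound the level of the curve one dose at a time. The published version of the δMSM [Marmarelis et al., 2023] also applies it to derivative effects.

Two lines of work are closest to ours. Jeffrey Zhang [2025] uses a latent-variable form of the δMSM to bound the average derivative at each individual's own dose, with width linear in $\log\Gamma$. We study derivatives of the population curve at a fixed dose, which also involve individuals treated far from that dose. Kim et al. [2018] assume that counterfactual means are Lipschitz in the intervened and assigned treatments, and Junzhe Zhang [2026] obtains sharp bounds on levels and two-dose contrasts under those conditions. Neither line treats complete propensities of order $k$ or higher derivatives of the bias.

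Methods that combine trials with biased data commonly assume a simple or small bias function [Kallus et al., 2018, Cai and Pu, 2024]. We derive the class of bias functions from the sensitivity model. Our analytic and statistical tools are classical: Landau–Kolmogorov inequalities [DeVore and Lorentz, 1993], their extremal functions [Landau, 1913, Hörmander, 1954], and Assouad's method [Tsybakov, 2009].

### 1.2 CONTRIBUTIONS.

Under the smoothness assumptions of §2, Theorem 3 gives matching inner and outer descriptions of the identified set of curves. Its main ingredient is a construction (§2.2) that reproduces any observed law satisfying those assumptions. From it we obtain the exact orders of the ignorance intervals for derivatives and for the optimal dose (§3), and the minimax rate when a trial is added (§4). Theorem 5 uses different assumptions, which allow Bernoulli and Gamma outcomes, and gives an asymptotically sharp slope interval for the unanchored δMSM.

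### 1.3 POTENTIAL OUTCOMES.

We work within one stratum of the observed covariates and omit them. The treatment $T\in[0,1]$ has a density $\pi$ that is positive on $(0,1)$. The observed law of the outcome given $T=t$ is $p(\cdot\mid t)$, with mean $\mu(t)$.

A *population* specifies the law $P_\tau$ of the curve $(Y_t)_{t\in[0,1]}$ given each assignment $T=\tau$. It *reproduces the data* if $Y_t$ has law $p(\cdot\mid t)$ under $P_t$ for every $t$. Write

$$P=\int_0^1P_\tau\,\pi(\tau)\,d\tau,\qquad M(t,\tau)=\mathbb E_{P_\tau}[Y_t],\qquad\theta(t)=\mathbb E_P[Y_t].$$

The target is the dose response $\theta$, and the *bias* is $\theta-\mu$.

**On notation.** Put $\ell=\log\Gamma$ and $\|f\|_j=\max_{0\le i\le j}\sup|f^{(i)}|$ for $f\in C^j[0,1]$. Constants, including those implied by $\asymp$, may depend on the observed law, the fixed model parameters, and the dose being examined. They never depend on $\ell$ or on a sample size.

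### 1.4 TOWARDS HIGHER-ORDER SENSITIVITY.

For $V=(Y_{t_1},\dots,Y_{t_k})$, let $\Lambda(\tau\mid v)$ be the density of the law of $V$ under $P_\tau$ relative to its law under $P$. By Bayes' rule, this is the complete propensity $p(\tau\mid v)$ divided by $\pi(\tau)$.

**Definition 1** (The $(k,m)$-δMSM). Let $k,m\ge1$. For every choice of $t_1,\dots,t_k$, the density $\Lambda(\cdot\mid v)$ exists, has a Lipschitz derivative of order $m-1$, and satisfies

$$|\partial_\tau^i\Lambda(\tau\mid v)|\le\ell\,\Lambda(\tau\mid v),\qquad i=1,\dots,m,\tag{1}$$

for almost every $\tau$. For $k=\infty$, $V$ is the whole curve. The model is *anchored* if also $\Lambda(0\mid v)=1$.

The case $(1,1)$ is the δMSM, and the anchor is Assumption 2 of Marmarelis et al. [2022]. The case $(\infty,1)$ is the model of Jeffrey Zhang [2025] with the curve as the latent variable. Each model is closed under mixing populations with fixed weights, because the new $\Lambda$ is an average of the old ones with weights that depend only on $v$.

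**Interpretation.** With $\gamma=\partial_\tau\log\Lambda$ we have $\Lambda''=(\dot\gamma+\gamma^2)\Lambda$. Thus $m=2$ controls the quantity that Assumption 3 of Marmarelis et al. [2022] bounds by $\gamma^2\Lambda$ plus a slack.

Some slack is necessary. Without it, $|\Lambda''|\le\ell|\Lambda'|$, so Grönwall's inequality prevents $\Lambda'$ from changing sign. A monotone $\Lambda$ with $\Lambda(0)=1=\int\Lambda\pi$ is constant, and the anchored model would allow no confounding. Equation 1 gives every derivative the same budget $\ell$.

## 2 THE FRAMEWORK

Fix $k\in\{1,2,\dots,\infty\}$ and integers $m,s\ge1$ such that

$$r:=\min\{k-1,\,m\}\le s.$$

**Assumption 1** (Regular Observations). Outcomes lie in $[0,1]$ and have a conditional density $p(y\mid t)$ that is strictly positive and $C^s$ on $[0,1]^2$.

Let $Q(t,u)$ be the conditional quantile function, and put $B_0=\sup_{0<u<1}\|Q(\cdot,u)\|_s$. Implicit differentiation shows that $B_0$ is finite. Letting $u\to1$ shows that $B_0\ge1$.

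**Assumption 2** (Smooth Individuals). Every curve $t\mapsto Y_t$ takes values in $[0,1]$ and satisfies $\|Y\|_s\le B$, where $B>B_0$ is fixed.

The condition $B>B_0$ leaves room for the unconfounded explanation $Y_t=Q(t,U)$, with $U$ uniform and independent of $T$. The *identified set* $\Theta$ consists of the dose responses of all populations that reproduce the data and satisfy Assumption 2 and the $(k,m)$-δMSM. We write $\Theta_0\subseteq\Theta$ for its anchored version.

### 2.1 WHAT THE MODEL RULES OUT.

**Lemma 1** (Outer Bound). *Under Assumptions 1 and 2, every $\theta\in\Theta$ satisfies $\|\theta-\mu\|_r\le2^rB\ell$ and $\|\theta-\mu\|_s\le2B$.*

*Proof.* Both $\theta$ and $\mu=\int_0^1Q(\cdot,u)\,du$ are averages of curves with norm at most $B$. They are therefore $C^s$, and the second bound holds.

Let $\Delta_1,\Delta_2$ be forward differences of step $\varepsilon$ in $t$ and $\tau$. For $1\le i\le m$, Equation 1 gives

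$$|\Delta_2^i\Lambda(\tau\mid v)|\le\ell\int_{[0,\varepsilon]^i}\Lambda(\tau+u_1+\dots+u_i\mid v)\,du.$$

Integrating over $v$ shows that any function $F$ of at most $k$ potential outcomes obeys

$$|\Delta_2^i\,\mathbb E_{P_\tau}F|\le\ell\varepsilon^i\sup|F|,\qquad|\mathbb E_{P_\tau}F-\mathbb E_PF|\le\ell\sup|F|.$$

The second inequality follows from the case $i=1$ by averaging over the other assignment.

For $a\le r$, the difference $\Delta_1^aY_t$ involves $a+1\le k$ outcomes and is bounded by $B\varepsilon^a$. Hence $N(t,\tau)=M(t,\tau)-\theta(t)$ satisfies

$$|\Delta_1^a\Delta_2^iN|\le B\ell\,\varepsilon^{a+i},\qquad0\le a,i\le r.$$

For $j\le r$, the $j$th difference of $t\mapsto N(t,t)=\mu(t)-\theta(t)$ equals

$$\sum_{a=0}^j\binom ja(\Delta_1^a\Delta_2^{j-a}N)(t,t+a\varepsilon).$$

Its magnitude is at most $2^jB\ell\varepsilon^j$. Divide by $\varepsilon^j$ and let $\varepsilon\to0$. ∎

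### 2.2 WHAT A CONFOUNDER CAN STILL DO.

We now realize the product bias described in §1. Two difficulties arise. The entire observed law must be preserved, and Equation 1 must hold even when the $k$ doses are arbitrarily close together. We handle the first with an unconfounded group that fills out the observed density. We handle the second by adding random polynomials to the curves.

**Lemma 2** (Product Biases). *Under Assumption 1 and with $B>B_0$, there are constants $\eta,C>0$ with the following property. Let $g\in C^s$ and $h\in C^{\max(s,m)}$ satisfy*

$$\|g\|_s\le\tfrac18,\qquad\|h\|_s\le\tfrac12,\qquad\int h\pi=0.$$

*Then some population reproduces the data, satisfies Assumption 2, and has $\theta-\mu=\eta gh$. This population obeys the $(k,m)$-δMSM if either*

1. *$2\|h\|_m\le\ell$, or*
2. *$k=r+1$ and $C\|g\|_r\|h\|_m\le\ell$.*

*It is anchored if $h(0)=0$.*

*Proof.* **The subgroups.** For $a\in\mathbb R^{r+1}$ let $z_a(t)=\frac12+\sum_{i=0}^ra_it^i$. Choose $\rho>0$ so that $\|z_a-\frac12\|_s\le\frac14$ for all $a\in[-3\rho,3\rho]^{r+1}$. Fix two $C^\infty$ probability densities on $\mathbb R^{r+1}$:

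- $\varphi$, supported in $[-\rho,\rho]^{r+1}$;
- $\varphi_*$, supported in $[-3\rho,3\rho]^{r+1}$ and positive on $[-2\rho,2\rho]^{r+1}$.

Let $R_g$ be the law of $z_A+g$ with $A\sim\varphi$, and let $R_*$ be the law of $z_A$ with $A\sim\varphi_*$. These curves take values in $[\frac18,\frac78]$ and have norm at most $\frac78<B$. The value at $t$ has a density $q(y\mid t)$ under $R_0$ and a density $q_*(y\mid t)$ under $R_*$. Both are $C^\infty$ in $(t,y)$, as one sees by solving for $a_0$ and integrating out the other coefficients.

For a law $S$ to be chosen, define

$$P_\tau=(1-3\eta)S+\eta R_*+\eta(1-h(\tau))R_g+\eta(1+h(\tau))R_0.\tag{2}$$

**Matching the data.** The data are reproduced if, under $S$, the value at $t$ has density

$$f(y\mid t)=\frac{p(y\mid t)-\eta\{q_*(y\mid t)+(1-h(t))\,q(y-g(t)\mid t)+(1+h(t))\,q(y\mid t)\}}{1-3\eta}.$$

This function integrates to one over $y\in[0,1]$. The expression in braces is bounded in $C^s([0,1]^2)$, uniformly over the allowed $g,h$. Thus $f\to p$ in $C^s$ as $\eta\to0$, uniformly in $g,h$. In particular, $f$ is bounded away from zero for small $\eta$, and its quantile function $Q_f$ tends uniformly to $Q$.

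Let $F_f$ be the distribution function of $f$, and differentiate $F_f(Q_f(t,u)\mid t)=u$ repeatedly in $t$. For $1\le j\le s$, this expresses $\partial_t^jQ_f$ as a fixed polynomial in derivatives of $F_f$ of order at most $j$, divided by a power of $f$, all evaluated at $y=Q_f$. These expressions converge uniformly to their counterparts for $p$.

Since $B>B_0$, we can therefore fix one $\eta\in(0,\frac13)$ such that $f>0$ and $\|Q_f(\cdot,u)\|_s\le B$ for all $u,g,h$. Take $S$ to be the law of $Q_f(\cdot,U)$ with $U$ uniform.

**The bias.** Because $\int h\pi=0$,

$$P=(1-3\eta)S+\eta(R_*+R_g+R_0),\qquad P_\tau=P+\eta h(\tau)(R_0-R_g).$$

Setting $\tau=t$ shows that the density of $Y_t$ under $P$ is

$$p(y\mid t)+\eta h(t)\,[\,q(y-g(t)\mid t)-q(y\mid t)\,].\tag{3}$$

Its mean is $\mu(t)+\eta g(t)h(t)$.

**The complete propensities.** Let a superscript $V$ denote the induced law of $V$. Then

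$$\Lambda(\tau\mid v)=1+h(\tau)\nu(v),\qquad\nu=\eta\,\frac{d(R_0^V-R_g^V)}{dP^V}.$$

Since $P\ge\eta(R_0+R_g)$, we have $|\nu|\le1$ and $\Lambda\ge\frac12$. Hence

$$|\partial_\tau^i\Lambda|\le2\|h\|_m\,|\nu|\,\Lambda,\qquad1\le i\le m.\tag{4}$$

This proves item 1, including for $k=\infty$. The formula for $\Lambda$ also proves the claim about the anchor.

For item 2 it suffices to show $|\nu|\le C'\|g\|_r$, with $C'$ independent of the doses. If some doses repeat, enlarge their set to $k=r+1$ distinct points. The Newton interpolant of $g$ at these points is

$$\sum_{i=0}^rg[t_1,\dots,t_{i+1}]\prod_{j=1}^i(t-t_j)=:\sum_{i=0}^rw_it^i.$$

The $i$th divided difference is at most $\|g\|_r/i!$ in magnitude. The absolute values of the coefficients of the $i$th product sum to at most $2^i$. Thus $\sum_i|w_i|\le e^2\|g\|_r$, wherever the doses lie.

At those doses, $z_A+g$ agrees with $z_{A+w}$. If $e^2\|g\|_r\le\rho$, then $\varphi(a)-\varphi(a-w)$ vanishes outside $[-2\rho,2\rho]^{r+1}$, and the mean value theorem gives

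$$|\varphi(a)-\varphi(a-w)|\le C'\|g\|_r\,\varphi_*(a).$$

Push this inequality forward by $a\mapsto(z_a(t_j))_j$ to obtain $|R_0^V-R_g^V|\le C'\|g\|_rR_*^V$ as measures. Since $\eta R_*\le P$, the bound on $\nu$ follows. If instead $e^2\|g\|_r>\rho$, it follows from $|\nu|\le1$ after enlarging $C'$. Equation 4 now proves item 2. ∎

**The findings.** The two lemmas match. Define

$$K(a,b)=\{d\in C^s[0,1]:\ \|d\|_r\le a,\ \|d\|_s\le b\}.$$

**Theorem 3** (The Identified Set). *Let Assumptions 1 and 2 hold, with $r=\min\{k-1,m\}\le s$. There is $c>0$ such that, for all $0<\ell\le1$,*

$$\mu+K(c\ell,\,c)\ \subseteq\ \Theta\ \subseteq\ \mu+K(2^rB\ell,\,2B).$$

*For each $\delta\in(0,1)$ there is also $c_\delta>0$ such that $\mu+d\in\Theta_0$ whenever $d\in K(c_\delta\ell,c_\delta)$ vanishes on $[0,\delta]$.*

*Proof.* The outer inclusion is Lemma 1. We prove the anchored claim next.

Choose a smooth $\zeta$ supported in $(0,\delta/2)$ with $\int\zeta\pi=1$. Choose a smooth $\chi$ equal to $0$ on $[0,\delta/2]$ and to $1$ on $[\delta,1]$. For any function $u$, put $u^\circ=u-(\int u\pi)\zeta$. Then $\int u^\circ\pi=0$ and $\|u^\circ\|_j\le(1+\|\zeta\|_j)\|u\|_j$. If $d$ vanishes on $[0,\delta]$, then

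$$d\chi^\circ=\chi d^\circ=d,\qquad\chi^\circ(0)=d^\circ(0)=0.$$

Fix $\kappa>0$ with $\kappa\|\chi\|_s\le\frac18$ and $\kappa\|\chi^\circ\|_s\le\frac12$. Apply Lemma 2 with

$$(g,h)=\begin{cases}\big(d/(\eta\kappa),\ \kappa\chi^\circ\big)&\text{if }k-1\le m,\\[2pt]\big(\kappa\chi,\ d^\circ/(\eta\kappa)\big)&\text{if }k-1>m.\end{cases}\tag{5}$$

In both cases $\eta gh=d$ and $h(0)=0$. For small $c_\delta$, the bound $\|d\|_s\le c_\delta$ gives the size conditions of the lemma. The bound $\|d\|_r\le c_\delta\ell$ gives item 2 in the first case and item 1 in the second.

Without the anchor, mirrored choices of $\zeta$ and $\chi$ also handle biases that vanish on $[\frac23,1]$. Use a fixed smooth partition of unity to write a general $d$ as $d_1+d_2$, where $d_1$ vanishes on $[0,\frac13]$ and $d_2$ on $[\frac23,1]$. Their norms are at most a constant times those of $d$. For small $c$, both $2d_1$ and $2d_2$ are therefore attainable biases. An equal mixture of the two populations has bias $d$. ∎

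## 3 IGNORANCE INTERVALS FOR THE SHAPE

All the populations above have the same observed law. The following widths are therefore lower bounds for every method that is valid under the model, even with unlimited observational data.

**Corollary 4** (Derivatives and the Optimal Dose). *In the setting of Theorem 3, with or without the anchor, fix $t_0\in(0,1)$. The identified interval for $\theta^{(j)}(t_0)$ has width*

$$\asymp\ \begin{cases}\ell,&0\le j\le r,\\ \ell^{(s-j)/(s-r)},&r<j\le s.\end{cases}$$

*Suppose also that $s\ge2$ and that $\mu$ has a unique maximizer $t^*$, which is interior and has $\mu''(t^*)<0$. As $\ell\to0$, the worst-case distance from $t^*$ to a maximizer of $\theta$ is $\asymp\ell^{1-1/s}$ for $k=1$ and $\asymp\ell$ for $k\ge2$.*

The proof is in §A. Table 1 displays the case $s=3$.

| Outcomes conditioned on | Derivatives bounded | Level | Slope | Curvature |
|---|---|---|---|---|
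| $k=1$ | any $m$ | $\ell$ | $\ell^{2/3}$ | $\ell^{1/3}$ |
| $k=2$ | any $m$ | $\ell$ | $\ell$ | $\ell^{1/2}$ |
| $2\le k\le\infty$ | $m=1$ | $\ell$ | $\ell$ | $\ell^{1/2}$ |
| $k=3$ | $m=2$ | $\ell$ | $\ell$ | $\ell$ |

Table 1. Orders of the identified widths for $s=3$. Curvature, which distinguishes a J from an inverted J, is bounded at the linear rate only when both parameters are raised.

**An exact constant.** For the original δMSM without its anchor, we can compute the leading term of the slope interval. Here we place the smoothness on counterfactual means, so that discrete and unbounded outcomes are allowed. Let $\sigma(t)$ be the mean absolute deviation of $p(\cdot\mid t)$ about a median.

**Theorem 5** (Sharp Slope Interval). *In place of Assumptions 1 and 2, suppose that*

1. *the observed outcomes are real with finite conditional means, $\mu\in C^2[0,1]$, and $\max|\mu''|<B$;*
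2. *$\sigma$ is positive and continuous at $t_0\in(0,1)$.*

*Consider all populations that reproduce the data, obey the unanchored $(1,1)$-δMSM, and have $\partial_tM(\cdot,\tau)$ Lipschitz with constant $B$ for every $\tau$. As $\ell\to0$, the supremum and infimum of $\theta'(t_0)$ are*

$$\mu'(t_0)\pm(1+o(1))\sqrt{2\ell\,\sigma(t_0)\,\frac{B^2-\mu''(t_0)^2}{B}}\ \ \mathbb E\sqrt{|T-t_0|}.$$

The proof is in §B. For an example, take a uniform treatment, a fair Bernoulli outcome at every dose, and $t_0=\frac12$. The half-width is asymptotic to $\sqrt{2B\ell}/3$. The half-width in the formula of Jeffrey Zhang [2025], for the average derivative at one's own dose, is $\ell\,\mathbb E\sigma(T)=\ell/2$.

## 4 ADDING A RANDOMIZED TRIAL

An experiment offers another way to improve the bounds. Suppose that the observational law is known exactly, and that we recruit $n$ new individuals with curves drawn independently from $P$. We assign each a dose, using earlier results and external randomization if we wish, and observe the outcome at that dose.

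**Theorem 6** (Minimax Error). *In the setting of Theorem 3, with or without the anchor, for all $n\ge1$ and $0<\ell\le1$,*

$$\inf_{\text{design},\,\hat\theta}\ \sup_{\text{population}}\Big(\mathbb E\int_0^1(\hat\theta-\theta)^2\,dt\Big)^{1/2}\asymp\ \alpha_n:=\min\Big\{\ell,\ \ \ell^{\frac1{2r+1}}n^{-\frac r{2r+1}},\ \ n^{-\frac s{2s+1}}\Big\}.$$

*The supremum runs over the populations that define $\Theta$, or $\Theta_0$ in the anchored case.*

The proof is in §C. For $k=1$ the rate is $\min\{\ell,n^{-s/(2s+1)}\}$. Under the original δMSM, then, no way of combining the two studies improves by more than a constant factor on using the better one alone.

Second-order propensities change this conclusion. For $k=2$ and $s\ge2$, the rate $(\ell/n)^{1/3}$ beats both single-study rates whenever $n^{-1/2}\ll\ell\ll n^{-(s-1)/(2s+1)}$. At $s=2$ and $\ell=n^{-2/5}$, moving from $k=1$ to $k=2$ lowers the error from order $n^{-2/5}$ to order $n^{-7/15}$.

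## 5 DISCUSSION

The results indicate which assumption a given question needs. In the setting of Theorem 3, bounding the $j$th derivative at the rate $\log\Gamma$ requires conditioning on $j+1$ potential outcomes and controlling $j$ derivatives of the propensity ratio. These two conditions are also sufficient. A more accurate Taylor expansion of a first-order complete propensity cannot change the exponents.

**Limitations.** Higher-order models are stronger assumptions, and their narrower intervals need a substantive justification. The constants in Theorem 3 depend on the observed law and are not optimized, so the comparisons are most informative for weak confounding. Theorem 5 is asymptotic. Its sharpness is proved only without the anchor, and its extremal populations need not have smooth individual curves.

**Future work.** We have not found the exact constants for anchored or higher-order models. It would also be useful to allow a separate budget for each derivative in Equation 1.

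## 6 CONCLUSION

For smooth bounded responses with a regular observed law and $\min\{k-1,m\}\le s$, the $(k,m)$-δMSM keeps exactly $\min\{k-1,m\}$ derivatives of the bias at order $\log\Gamma$. Together with $s$, this number determines the order of our ignorance about slopes, curvature and the optimal dose, and the rate at which a randomized trial removes the bias.

## REFERENCES

T. T. Cai and H. Pu. Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272, 2024.

A. Dalal and E. J. Tchetgen Tchetgen. Partial identification of causal effects for endogenous continuous treatments. arXiv:2508.13946, 2025.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association*, 118, 2023.

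D. Frauen, V. Melnychuk, and S. Feuerriegel. Sharp bounds for generalized causal sensitivity analysis. *NeurIPS*, 2023.

L. Hörmander. A new proof and a generalization of an inequality of Bohr. *Mathematica Scandinavica*, 2, 1954.

A. Jesson et al. Scalable sensitivity and uncertainty analysis for causal-effect estimates of continuous-valued interventions. arXiv:2204.10022, 2022.

N. Kallus, A. M. Puli, and U. Shalit. Removing hidden confounding by experimental grounding. *NeurIPS*, 2018.

W. Kim, K. Kwon, S. Kwon, and S. Lee. The identification power of smoothness assumptions in models with counterfactual outcomes. *Quantitative Economics*, 9, 2018.

E. Landau. Einige Ungleichungen für zweimal differentiierbare Funktionen. *Proceedings of the London Mathematical Society*, 13, 1913.

M. G. Marmarelis, G. Ver Steeg, N. Jahanshad, and A. Galstyan. Bounding the effects of continuous treatments for hidden confounders. Earlier version of arXiv:2204.11206, 2022.

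M. G. Marmarelis, E. Haddad, A. Jesson, N. Jahanshad, A. Galstyan, and G. Ver Steeg. Partial identification of dose responses with hidden confounders. *UAI*, 2023.

M. A. Masten, A. Poirier, and M. Ren. A general approach to relaxing unconfoundedness. arXiv:2501.15400, 2025.

Z. Tan. A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101, 2006.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Jeffrey Zhang. A sensitivity analysis for the average derivative effect. arXiv:2511.06243, 2025.

Junzhe Zhang. Sharp bounds on continuous treatment effects under unobserved confounding. arXiv:2610.33278, 2026.

## A DETAILS ON COROLLARY 4

The attainable values of $\theta^{(j)}(t_0)$ form an interval because the model is closed under mixtures. Write $d=\theta-\mu$.

**Upper bounds.** For $j\le r$, use Lemma 1. For $r<j\le s$, we use the finite-interval Landau–Kolmogorov inequality [DeVore and Lorentz, 1993, Chapter 2]. It states that for $f\in C^b[0,1]$, $0\le i\le b$ and $0<\varepsilon\le1$,

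$$\sup|f^{(i)}|\le C_b\big(\varepsilon^{-i}\sup|f|+\varepsilon^{b-i}\sup|f^{(b)}|\big).$$

Take $f=d^{(r)}$, $b=s-r$, $i=j-r$ and $\varepsilon=\ell^{1/(s-r)}$. Lemma 1 then gives $\sup|d^{(j)}|\le C\varepsilon^{s-j}$.

**Lower bounds.** Choose a smooth $\psi$ supported in $(-t_0/2,t_0/2)$ with $\psi^{(j)}(0)=1$. For $j\le r$, let $d(t)=\pm c'\ell\,\psi(t-t_0)$. For $j>r$, let

$$d(t)=\pm c'\varepsilon^s\psi\big((t-t_0)/\varepsilon\big),\qquad\varepsilon=\ell^{1/(s-r)}.$$

These functions vanish on $[0,t_0/2]$, and they satisfy $\|d\|_r\le Cc'\ell$ and $\|d\|_s\le Cc'$. For a small fixed $c'$, Theorem 3 realizes them in the anchored model. Their $j$th derivatives at $t_0$ are $\pm c'\ell$ and $\pm c'\varepsilon^{s-j}$, respectively.

**The optimal dose.** The hypotheses give $\mu(t^*)-\mu(t)\ge c(t-t^*)^2$ on $[0,1]$. Any maximizer $\hat t$ of $\mu+d$ therefore satisfies

$$c(\hat t-t^*)^2\le d(\hat t)-d(t^*)\le|\hat t-t^*|\sup|d'|.$$

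The bound on $\sup|d'|$ gives the stated upper rate, and shows that $\hat t$ is interior for small $\ell$. Conversely, take the bump above with $j=1$ and $t_0=t^*$. Since $\theta'(\hat t)=0$, $\theta'(t^*)=d'(t^*)$ and $|\theta''|\le B$, we get $|\hat t-t^*|\ge|d'(t^*)|/B$. ∎

## B DETAILS ON THEOREM 5

Replacing $Y$ by $-Y$ exchanges the endpoints, so we treat only the supremum. Write $\sigma_0=\sigma(t_0)$, $\beta_\pm=B\pm\mu''(t_0)$, and

$$H(x)=\frac1{\beta_++x}+\frac1{\beta_-+x}.$$

The claimed half-width is $2\sqrt{\ell\sigma_0/H(0)}\ \mathbb E\sqrt{|T-t_0|}$.

Fix $0<\varepsilon<\min\{1,\sigma_0,\beta_+,\beta_-\}$. Choose $0<\delta\le\varepsilon$ so that $W=[t_0-\delta,t_0+\delta]$ lies in $(0,1)$ and both $\mu''$ and $\sigma$ stay within $\varepsilon$ of their values at $t_0$ on $W$. Let $y^*_t$ be the lower median of $p(\cdot\mid t)$.

**Upper bound.** By Equation 1, the law of $Y_t$ under $P_\tau$ has a density $w$ relative to $p(\cdot\mid t)$ with $|\log w|\le\ell|\tau-t|$. Put $D(t,\tau)=M(t,\tau)-\mu(t)$. Since $w$ has mean one,

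$$|D(t,\tau)|=\Big|\int(y-y^*_t)(w-1)\,p(dy\mid t)\Big|\le(e^{\ell|\tau-t|}-1)\,\sigma(t).$$

On $W$ we therefore have $|D(\cdot,\tau)|\le a$, where $a=(e^{\ell(|\tau-t_0|+\delta)}-1)(\sigma_0+\varepsilon)$. Also $-b_+\le\partial_t^2D\le b_-$ almost everywhere on $W$, where $b_\pm=\beta_\pm+\varepsilon$.

Let $H=H(\varepsilon)$ and $x=2\sqrt{a/H}$. For small $\ell$, uniformly in $\tau$, the points $t_0+x/b_+$ and $t_0-x/b_-$ lie in $W$. Taylor's formula gives

$$2a\ge D(t_0+x/b_+,\tau)-D(t_0-x/b_-,\tau)\ge xH\,\partial_tD(t_0,\tau)-\tfrac12x^2H.$$

Thus $\partial_tD(t_0,\tau)\le2\sqrt{a/H}$. The same argument bounds $-\partial_tD(t_0,\tau)$. With the Lipschitz condition, this makes $\partial_tD$ uniformly bounded, so we may differentiate under the integral to get $\theta'(t_0)-\mu'(t_0)=\mathbb E\,\partial_tD(t_0,T)$. Consequently

$$\limsup_{\ell\to0}\frac{\sup\theta'(t_0)-\mu'(t_0)}{\sqrt\ell}\le2\sqrt{\frac{\sigma_0+\varepsilon}{H(\varepsilon)}}\ \mathbb E\sqrt{|T-t_0|+\varepsilon}.\tag{6}$$

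**A family of extremal curves.** For each $\tau$, the preceding inequality is tight for the classical pair of parabolic arcs. We must check that these arcs can vary with $\tau$ slowly enough to obey the δMSM.

Now set $b_\pm=\beta_\pm-\varepsilon$ and $x=2/\sqrt{H(-\varepsilon)}$. Let $G(-\infty)=-1$ and

$$G'(z)=\begin{cases}(x-b_+z)_+,&z\ge0,\\(x+b_-z)_+,&z<0.\end{cases}$$

The total rise is $x^2H(-\varepsilon)/2=2$, so $|G|\le1$. Define $G_a(z)=aG(z/\sqrt a)$ for $a>0$, and $G_0=0$. Then $G_a'(0)=x\sqrt a$ and $-b_+\le G_a''\le b_-$ almost everywhere.

The continuous function $G(z)-zG'(z)/2$ has derivative $x/2$ on both curved pieces and is constant elsewhere. It therefore rises from $-1$ to $1$. Its value at $z/\sqrt a$ is $\partial_aG_a(z)$, so

$$|G_a(z)-G_{a'}(z)|\le|a-a'|\qquad\text{for all }z\text{ and all }a,a'\ge0.\tag{7}$$

Choose a smooth $0\le\xi\le1$ that is supported in $W$ and equals one near $t_0$. Set

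$$a(\tau)=(1-\varepsilon)(\sigma_0-\varepsilon)\,\ell\,(|\tau-t_0|-\delta)_+,\qquad D(t,\tau)=\xi(t)\,G_{a(\tau)}(t-t_0).$$

Then $D(t,t)=0$. For small $\ell$, the curved pieces lie inside the interval around $t_0$ where $\xi=1$. On that interval $|\mu''+\partial_t^2D|\le B$ by the choice of $b_\pm$. Elsewhere $\partial_t^2D=\pm a(\tau)\xi''=O(\ell)$, and the same bound follows from $\max|\mu''|<B$.

**Realizing the curves.** We tilt at the median, as in Jeffrey Zhang [2025]. Let $S_t(y)=\operatorname{sign}(y-y_t^*)$ for $y\ne y_t^*$, and choose $S_t(y_t^*)\in[-1,1]$ so that $S_t$ has mean zero under $p(\cdot\mid t)$. This is possible because $y_t^*$ is a median. It follows that $\int yS_t(y)\,p(dy\mid t)=\sigma(t)$.

Given $T=\tau$, let $Y_t$ have density

$$w_t(\tau,y)=1+D(t,\tau)S_t(y)/\sigma(t)$$

relative to $p(\cdot\mid t)$ for $t\in W$, and density one for $t\notin W$. Join these laws across $t$ by evaluating their quantile functions at one uniform variable.

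This population reproduces the data and has $M=\mu+D$. By Equation 7, $|\partial_\tau w_t|\le(1-\varepsilon)\ell$. Also $w_t\ge1-\ell\ge1-\varepsilon$ when $\ell\le\varepsilon$. Hence $|\partial_\tau w_t|\le\ell w_t$, and Equation 1 holds for $\Lambda=w_t/\int w_t\,\pi\,d\tau$. Finally,

$$\frac{\theta'(t_0)-\mu'(t_0)}{\sqrt\ell}=2\sqrt{\frac{(1-\varepsilon)(\sigma_0-\varepsilon)}{H(-\varepsilon)}}\ \mathbb E\sqrt{(|T-t_0|-\delta)_+}.$$

Letting $\varepsilon\to0$ here and in Equation 6 proves the theorem. ∎

## C DETAILS ON THEOREM 6

**Choosing a resolution.** Put $a_x=\min\{\ell x^{-r},x^{-s}\}$ for $x\ge1$. If $n\ell^2\le1$, then $\alpha_n=\ell=a_1$, and we take $J=1$. Otherwise let

$$x=\min\{(n\ell^2)^{1/(2r+1)},\ n^{1/(2s+1)}\}\ge1,\qquad J=\lceil x\rceil.$$

Then $a_x=\sqrt{x/n}=\alpha_n$ and $J/n\le2\alpha_n^2$. In both cases,

$$2^{-s}\alpha_n\le a_J\le\alpha_n,\qquad na_J^2\le J.\tag{8}$$

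**Upper bound.** If $n\ell^2\le1$, take $\hat\theta=\mu$ and apply Lemma 1.

Otherwise draw the doses $t_i$ independently and uniformly, and call the outcomes $y_i$. Take an orthonormal basis of the piecewise polynomials of degree below $s$ on $J$ equal cells. Estimate the coefficient of $\theta-\mu$ on each basis function $u$ by $n^{-1}\sum_i(y_i-\mu(t_i))\,u(t_i)$.

Each estimate is unbiased with variance at most $1/n$. By Lemma 1 and Taylor's formula on each cell, the approximation error is at most $Ca_J$. The integrated squared risk is thus at most $sJ/n+C^2a_J^2=O(\alpha_n^2)$.

**Lower bound.** Divide $[\frac12,1]$ into $J$ equal cells. Let $\psi_j$ be a fixed nonzero smooth bump, rescaled horizontally to have support inside cell $j$. For $\omega\in\{0,1\}^J$ put

$$d_\omega=c'a_J\sum_{j=1}^J\omega_j\psi_j.$$

Then $\|d_\omega\|_r\le Cc'\ell$ and $\|d_\omega\|_s\le Cc'$. For small $c'$, Equation 5 with $\delta=\frac12$ gives an anchored population with bias $d_\omega$.

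Consider the trial density at dose $t$, given by Equation 3. For $t<\frac12$, one of $g(t),h(t)$ is zero, so this density is $p(\cdot\mid t)$. For $t\ge\frac12$, one of them equals $\kappa$ and the other equals $d_\omega(t)/(\eta\kappa)$. The density therefore depends on $\omega$ only through $d_\omega(t)$, and differs from $p(\cdot\mid t)$ by at most $C|d_\omega(t)|$. For small $c'$ it is at least $\frac12\min p$.

Let $\omega_j=0$, and let $\omega^j$ be $\omega$ with that coordinate changed to one. The two trial densities agree for doses outside cell $j$. Inside it, their Kullback–Leibler divergence is at most their $\chi^2$ divergence, which is at most $Cc'^2a_J^2$. Write $\mathbb P_\omega$ for the law of the whole experiment and $N_j$ for the number of doses assigned in cell $j$. For any adaptive design, the chain rule gives

$$\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^j})\le Cc'^2a_J^2\,\mathbb E_\omega N_j.$$

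There are $J2^{J-1}$ such pairs, and $\sum_jN_j\le n$. Their average divergence is therefore at most $2Cc'^2a_J^2n/J\le2Cc'^2$, by Equation 8. For a small fixed $c'$, Pinsker's and Jensen's inequalities bound their average total variation distance by $\frac12$.

On cell $j$, the two dose responses in a pair have squared $L^2$ distance $A=c'^2a_J^2\int\psi_j^2\asymp a_J^2/J$. The squared errors of any estimate against these two curves sum to at least $A/2$. Integrating against the minimum of the two laws shows that its average risk on that cell is at least $\frac A4(1-\mathrm{TV})$. Summing over cells and averaging over $\omega$ gives a risk of at least $JA/8\asymp a_J^2\asymp\alpha_n^2$. ∎
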